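# STOCHASTIC APPROXIMATION WITHOUT A LYAPUNOV FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $h(\theta)=0$, where $h$ is the stationary mean of a Markov chain controlled by $\theta$. Global convergence theorems for stochastic approximation assume a Lyapunov function for $h$, and without one the Robbins-Monro iterates may cycle. We show that a topological condition can take its place, provided that the Robbins-Monro step is replaced by a simplicial pivot driven by batch averages. The chain must be restartable from a fixed state and obey a weak law of large numbers, locally uniformly in $\theta$. No drift condition and no continuity of the kernels is needed. For continuous $h$, the procedure is reinitialized finitely often and converges to the set of roots with probability one in two cases: from a fixed initial point under a Leray-Schauder boundary condition, and from random initial simplices whenever $h$ has nonzero degree on some relatively compact open set. If the set of roots is compact, the latter condition says exactly that the equation remains solvable under small perturbations. At a regular root, stable or not, and under moment conditions on the noise, an averaged output has the optimal asymptotic covariance of stochastic approximation. The proofs rest on an explicit measure that bounds the occupation times of the pivoting process. We apply the results to non-monotone variational inequalities and to on-policy temporal difference learning.

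**Key words.** Stochastic approximation, state-dependent noise, expanding truncations, Brouwer degree, complementary pivoting.

**AMS subject classifications.** 62L20, 65H20, 90C15

## 1. Introduction

Problems of estimation, control and learning often reduce to an equation

$$h(\theta)=0,\qquad \theta\in\Theta, \tag{1.1}$$

on an open set $\Theta\subset\mathbb R^d$. Here $h(\theta)=\int H(\theta,x)\,\pi_\theta(dx)$ cannot be computed, but $\pi_\theta$ is the stationary law of a Markov kernel $P_\theta$ that can be simulated. The standard method is the Robbins-Monro recursion

$$X_{n+1}\sim P_{\theta_n}(X_n,\cdot),\qquad \theta_{n+1}=\theta_n+\gamma_{n+1}H(\theta_n,X_{n+1}). \tag{1.2}$$

Andrieu, Moulines and Priouret [1], building on [5], proved that a truncated version of (1.2) is stable when a Lyapunov function decreases along $h$ *outside a compact set*. For convergence they require it to be nonincreasing along $h$ *everywhere*. This paper concerns the gap between these two hypotheses. The first involves only the behaviour of $h$ near the boundary of $\Theta$, and it already forces a root to exist when $\Theta$ is convex. The second is natural for gradient fields and often false for others. For instance, $h(z)=(1+i-|z|^2)z$ on $\mathbb C$ satisfies the first. Its only root is repelling, and sufficiently exciting noise prevents (1.2) from converging to such a root [22].

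Later work has weakened the assumptions on the noise, on $H$ and on the truncations [2, 3, 13], or has given finite-time bounds [6]. It retains a Lyapunov function or the global stability of $\dot\theta=h(\theta)$. Newton-type recursions [9, 25] use $|h|^2$ as a Lyapunov function and need conditions that exclude its nonzero local minima. Retrospective approximation [21] passes the global problem to a deterministic solver. Sampling the whole domain ever more finely gives global consistency and can be combined with a local recursion, as in [10] for minimization. In dimension one, a change of sign is enough to steer the search [14]. In higher dimension we know of no earlier procedure for noisy observations that moves locally, keeps no table of past measurements, and converges under a topological condition alone.

We construct such a procedure in Section 2. It keeps the expanding truncations of [1]. Its state is a simplex carrying $d+1$ noisy measurements of $h$, and each step replaces one vertex. The only requirements on the chain are that it can be restarted and that it obeys a locally uniform weak law of large numbers. The main results, Theorems 4.3 and 4.4, give stability and convergence with probability one (w.p. 1). They assume a Leray-Schauder condition if the initial point is fixed, and only a nonzero degree if the initial simplex is random. Theorem 4.5 shows that at a regular root, under moment conditions, the procedure attains the covariance of Polyak-Ruppert averaging [12, 23], with every simulated transition counted. Section 5 shows that the stability criterion of [1], on a convex domain, and that of Borkar and Meyn [4] thereby become criteria for convergence. Two examples are treated in Sections 6 and 7.

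The pivoting rule goes back to Scarf [26], and its use on a refining triangulation to Eaves and Saigal [11]; see [27]. Medians of batch averages are due to Nemirovski and Yudin [20], and the final correction is an averaged form of Le Cam's one-step estimator. The new ingredient is Proposition 3.2. The classical proof that pivoting cannot cycle needs each vertex to keep its value forever, and it fails when values are forgotten and measured again. We show that a balance identity replaces it, whatever the law of the errors.

The results have two limitations. They concern a new procedure, since (1.2) does not have these properties. They are also asymptotic. The initial phase may be exponentially long in $d$, as happens in the worst case even without noise [15], and the random initialization is a blind search for a starting simplex.

## 2. Setting and algorithm description

The kernels $P_\theta$ and the function $H$ are jointly measurable, and $h$ is assumed to be locally bounded. We write

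$$\mathcal L=\Big\{\theta\in\Theta:\ 0\in\overline{\operatorname{conv}}\,\{h(u):u\in\Theta,\ |u-\theta|<\delta\}\ \text{ for all }\delta>0\Big\}.$$

When $h$ is continuous, $\mathcal L$ is the set of solutions of (1.1). Let $(\mathcal K_q,q\ge0)$ be compact sets with union $\Theta$ and $\mathcal K_q\subset\operatorname{int}\mathcal K_{q+1}$.

*Measurements.* Fix a state $x_0$. A *batch* of length $\ell$ at $\theta$ is

$$B_\ell(\theta)=\frac1\ell\sum_{k=1}^{\ell}H(\theta,X_k),$$

where $(X_k)$ has kernel $P_\theta$ and $X_0=x_0$. A *measurement* at $(\theta,j)\in\Theta\times\mathbb N$ is the coordinatewise median of $2j+1$ independent batches of length $8^j$ at $\theta$. Every batch uses fresh randomness. If the chain reaches $x_0$ w.p. 1 from every state, one may wait for this instead of resetting it.

*Triangulation.* Fix a triangulation of $\mathbb R^d\times[0,\infty)$, and call the last coordinate the *height*. Simplices of dimension $d+1$ are *cells*, and those of dimension $d$ are *facets*. We require that:

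- vertices have integer heights, and each slab $\mathbb R^d\times[j,j+1]$ is a union of cells;
- the triangulation of slab $0$ is locally finite and periodic under a full lattice of $\mathbb R^d$;
- the triangulation of slab $j$ is its image under $(\theta,t)\mapsto(2^{-j}\theta,t+j)$.

After a change of the height variable, Todd's triangulation $J_3$ has these properties, with an explicit rule for passing from a cell to its neighbours [27].

The *level* of a simplex is the least height of its vertices. A facet is *horizontal* if its vertices have the same height. A simplex lies *over* $A\subset\mathbb R^d$ if its projection is contained in $A$. The projection of a simplex of level $j$ has diameter at most $D2^{-j}$, for a constant $D$. At most $C_A2^{jd}$ facets of level $j$ lie over a bounded set $A$.

*Doors.* A *label* is a vector of $\mathbb R^d$ attached to a vertex. Put $c(s)=(s,s^2,\dots,s^d)$. A labelled facet is a *door* if the convex hull of its labels contains $c(s)$ for all small $s>0$. Thus the hull contains $0$, and the curve $c$ only serves to break ties.

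A hyperplane meets this curve in finitely many points, so the labels $y_v$ of a door are affinely independent. There are therefore unique convex weights with $\sum\lambda_vy_v=0$. The *point* of the door is $\sum\lambda_v\theta_v$, where $\theta_v$ is the projection of the vertex $v$. A labelled cell has either no door or exactly two (Lemma 3.1).

**Algorithm 1.** *Pivoting with expanding truncations.* Run $q$, starting with $q=0$, proceeds as follows.

1. Choose an integer $b$ and a labelled horizontal facet $F_0$ of height $b$. If $F_0$ is not a door over $\mathcal K_q$, go to run $q+1$. Otherwise let $S_0$ be the cell just above $F_0$, and set $n=0$.
2. If $S_n$ does not exist or is not contained in $\mathcal K_q\times[b,\infty)$, go to run $q+1$.
3. Label the vertex of $S_n$ that is not in $F_n$ by a new measurement. Let $F_{n+1}$ be the other door of $S_n$, and let $S_{n+1}$ be the other cell containing $F_{n+1}$. Discard the label of the vertex left behind, increase $n$, and return to step 2.

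Step 1 follows one of two rules.

**(F)** *Fixed initial point $a\in\Theta$.* Take $b=q$. Throughout the run, a vertex $(\theta,b)$ receives the *artificial* label $a-\theta$ instead of a measurement. Exactly one horizontal facet of height $b$ is then a door, namely the one whose projection contains $a-c(s)$ for small $s$. Take it as $F_0$.

**(R)** *Random initialization.* Draw $F_0$ from a fixed distribution that charges every horizontal facet, and let $b$ be its height. If $F_0$ lies over $\mathcal K_q$, label its vertices by measurements.

We write $\theta_n$ for the point of $F_n$, and $\kappa$ for the total number of reinitializations. The algorithm stores one cell, its labels, and the batch averages needed for the current median.

## 3. Doors and the key occupation bound

The following lemma is classical [11, 27]. A proof is given in Appendix B.

**Lemma 3.1.** *A labelled cell has either no door or exactly two. Each door can be assigned one of its two sides, to which it is said to point, in such a way that:*

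1. *this side depends only on the facet and its own labels;*
2. *of the two doors of a cell, one points into the cell and the other points out of it.*

A run therefore crosses all its doors in the direction in which they point, or all in the opposite direction.

Fix an integer $b$, a compact set $\mathcal K$, and an arbitrary probability law $\mu_v$ on $\mathbb R^d$ for each vertex $v\in\mathcal K\times[b,\infty)$. Call a simplex *admissible* if it is contained in $\mathcal K\times[b,\infty)$. On the set of admissible doors $(F,y)$, define the measure

$$m(F,dy)=\mathbf 1\{(F,y)\text{ is a door}\}\ \prod_{v\in F}\mu_v(dy_v). \tag{3.1}$$

It gives each facet a mass of at most one. Let $m_+$ and $m_-$ be its restrictions to the horizontal doors of height $b$ that point upwards and downwards, respectively.

Let $Q$ be the following sub-Markov kernel. From a door, enter the cell to which it points, draw the label of the new vertex $v$ from $\mu_v$, and move to the other door of that cell. The process is killed if there is no admissible cell to enter.

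**Proposition 3.2.** *For any choice of the laws $\mu_v$,*

$$\sum_{n\ge0}m_+Q^n\le m .$$

*The same holds for $m_-$ and the kernel obtained by reversing all directions.*

*Proof.* Fix an admissible cell $S$, and let $\mu_S$ be the product law of its $d+2$ labels. For a facet $F$ of $S$, let $I_F$ be the event that $F$ is a door pointing into $S$, and let $O_F$ be the event that $F$ is a door pointing out of $S$. Both depend only on the labels of $F$. By Lemma 3.1, the events $I_F$ are disjoint, the events $O_F$ are disjoint, and

$$\bigcup_FI_F=\bigcup_FO_F. \tag{3.2}$$

Restrict $m$ to the doors on $F$ that point into $S$, and adjoin the new label. The result is $\mu_S$ restricted to $I_F$. Summing over $F$, we see that the mass entering $S$ is $\mu_S$ restricted to the event (3.2).

On $O_{F'}$ the process leaves through $F'$ and forgets the remaining label. Since $O_{F'}$ does not involve that label, integrating it out gives exactly $m$ restricted to the doors on $F'$ that point out of $S$.

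Hence $mQ$ is the sum, over admissible cells $S$, of the restrictions of $m$ to the doors pointing out of $S$. A door points out of at most one cell, and a door charged by $m_+$ points out of no admissible cell. Therefore

$$m_++mQ\le m .$$

By induction, $\sum_{n\le N}m_+Q^n\le m$ for every $N$. The reversed directions also satisfy Lemma 3.1, so the same proof applies to them. ∎

For run $q$, take $\mathcal K=\mathcal K_q$ and let $\mu_v$ be the law of the label of $v$, which is a point mass if the label is artificial. Given the facet $F_0$, the sub-probability law of the initial door is at most $m_++m_-$. This gives the following.

**Corollary 3.3.** *Given its initial facet, a run visits a measurable set $A$ of doors at most $2m(A)$ times in expectation. In particular, w.p. 1, the level of a run that never ends tends to infinity.*

The last assertion holds because only finitely many admissible facets have a given level. No property of the measurement errors has been used, apart from their independence.

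## 4. Control of the fluctuations

The assumption on the noise is a weak law of large numbers, without a rate.

**(A1)** For every compact $\mathcal K\subset\Theta$ and every $\epsilon>0$,
$$\lim_{\ell\to\infty}\ \sup_{\theta\in\mathcal K}\ \mathbb P\big(|B_\ell(\theta)-h(\theta)|>\epsilon\big)=0 .$$

A label at $(\theta,j)$ is *$\epsilon$-accurate* if it is artificial or lies within $\epsilon$ of $h(\theta)$. A door is $\epsilon$-accurate if all its labels are. Let $p_j=p_j(\mathcal K,\epsilon)$ be the supremum, over $\theta\in\mathcal K$, of the probability that a measurement at $(\theta,j)$ is not $\epsilon$-accurate. By (3.1), the inaccurate doors over $\mathcal K$ of level at least $i$ have $m$-measure at most

$$\beta_i=\beta_i(\mathcal K,\epsilon):=(d+1)\,C_{\mathcal K}\sum_{j\ge i}2^{jd}\max(p_j,p_{j+1}). \tag{4.1}$$

**Lemma 4.1.** *If $\mathbb P(|B_{8^j}(\theta)-h(\theta)|>\epsilon)\le\eta$, then a measurement $Y$ at $(\theta,j)$ satisfies*
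$$\mathbb P\big(|Y-h(\theta)|>\sqrt d\,\epsilon\big)\le(4\eta)^{j+1}.$$
*Consequently, under (A1), $\beta_0<\infty$ and $\beta_i^{1/i}\to0$ for every compact $\mathcal K\subset\Theta$ and every $\epsilon>0$.*

*Proof.* If a majority of the $2j+1$ batches lie within $\epsilon$ of $h(\theta)$, then each coordinate of $Y$ is within $\epsilon$ of its target. This fails with probability at most $\binom{2j+1}{j+1}\eta^{j+1}\le(4\eta)^{j+1}$. Under (A1) we get $p_j^{1/j}\to0$, and the rest follows from (4.1). ∎

We now state the assumption on the mean field. Below, $\deg$ is the Brouwer degree with respect to the value $0$.

**(A2)** There are a bounded open set $U$ with $\overline U\subset\Theta$ and a continuous map $\psi:\Theta\to\mathbb R^d$ such that $\langle\psi,h\rangle$ is bounded below by a positive constant on a neighbourhood of $\partial U$. In addition, one of the following holds:

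- (i) $\deg(\psi,U)\ne0$;
- (ii) $a\in U$ and $\langle\psi(\theta),a-\theta\rangle>0$ for all $\theta\in\partial U$.

This condition says nothing about $h$ away from $\partial U$, and the algorithm uses neither $U$ nor $\psi$.

**Lemma 4.2.** *Assume (A2)(i) with rule (R), or (A2)(ii) with rule (F). There is an $\epsilon>0$ such that $\mathcal K=\{\theta:d(\theta,U)\le\epsilon\}$ is contained in $\Theta$ and the following holds. If $D2^{-b}\le\epsilon$, then no cell of level at least $b$ whose projection meets $\partial U$ has an $\epsilon$-accurate door.*

*Proof.* Let $\theta\in\partial U$, $|u-\theta|\le\epsilon$ and $|y-h(u)|\le\epsilon$. Then
$$\langle\psi(\theta),y\rangle\ge\langle\psi(u),h(u)\rangle-|\psi(\theta)-\psi(u)|\,|h(u)|-\epsilon|\psi(\theta)|.$$
For small $\epsilon$ this is positive, uniformly in $\theta\in\partial U$. Under (ii), so is $\langle\psi(\theta),a-u\rangle$. If the projection of the cell contains $\theta$, its accurate labels thus lie in an open half-space not containing $0$. They cannot form a door. ∎

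It follows that a cell of level at least $b$ lies over $U$ as soon as it has an $\epsilon$-accurate door whose projection meets $U$. We can now prove stability.

**Theorem 4.3.** *Assume (A1).*

1. *Under (A2)(ii) and rule (F), $\ \lim_{k\to\infty}k^{-2}\log\mathbb P(\kappa\ge k)=-\infty$.*
2. *Under (A2)(i) and rule (R), there are $C<\infty$ and $\rho<1$ such that $\mathbb P(\kappa\ge k)\le C\rho^k$.*

*Proof.* Take $\epsilon$ and $\mathcal K$ from Lemma 4.2. Accuracy, $p_j$ and $\beta_i$ refer to this choice.

*Part 1.* Let $q_0$ be such that $\mathcal K\subset\mathcal K_{q_0}$ and $D2^{-q_0}\le\epsilon$, and consider a run $q\ge q_0$. The projection of $F_0$ contains $a\in U$. By Lemma 4.2, the cells of the run lie over $U$ until it reaches an inaccurate door, and that door also lies over $U$.

The run cannot pass below height $b$. The only horizontal door of that height is $F_0$, which it has crossed upwards, and by Lemma 3.1 it can never cross this door downwards.

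So the run can end only after visiting an inaccurate door over $U$. By Corollary 3.3 and (4.1), this has probability at most $2\beta_q$. The runs are independent, so
$$\mathbb P(\kappa\ge k)\le\prod_{q_0\le q<k}2\beta_q .$$
The claim follows from $\beta_q^{1/q}\to0$.

*Part 2.* Fix $b$ so large that $D2^{-b}\le\epsilon$, $p_b<1$ and $\beta_b<1$. We show that a run started at a suitable facet of height $b$ stays over $U$ forever with positive probability.

First modify the label laws by conditioning each measurement of height $b$ to be accurate. Let $m'$, $m'_\pm$ and $Q'$ be the objects of Section 3 for these laws on $\mathcal K\times[b,\infty)$. Let $M_\pm$ be the $m'_\pm$-mass of the doors over $U$.

Label all vertices of height $b$ over $\mathcal K$ independently under the modified laws, and let $\hat h$ be the piecewise affine interpolation of the labels. It is defined on $\overline U$. The proof of Lemma 4.2 gives $\langle\psi,\hat h\rangle>0$ on $\partial U$, so $\deg(\hat h,U)=\deg(\psi,U)$.

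Compute this degree at the regular value $c(s)$, with $s$ small. The preimages in $U$ correspond to the horizontal doors of height $b$ over $U$. The local degree is $+1$ if the door points upwards and $-1$ otherwise (see Appendix B). Taking expectations gives

$$M_+-M_-=\deg(\psi,U). \tag{4.2}$$

Reversing all directions if necessary, we may assume that $M_+-M_-\ge1$.

Start the chain $Q'$ from the restriction of $m'_+$ to the doors over $U$. The resulting measure on paths has total mass $M_+$. By Proposition 3.2, the paths that visit an inaccurate door have mass at most $\beta_b$. By Lemma 4.2, the other paths stay over $U$, so they can be killed only at a downward door of height $b$ over $U$. By Proposition 3.2 again, the paths that visit such a door have mass at most $M_-$. The paths that are never killed and stay over $U$ therefore have mass at least
$$M_+-M_--\beta_b>0 .$$

By Proposition 3.2, almost all of these paths draw only finitely many labels of height $b$. Hence there are a facet $F_0$ and an integer $N$ with the following property. With positive probability, the modified run from $F_0$ stays over $U$ forever and draws at most $N$ labels of height $b$.

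Each true label law of height $b$ is at least $1-p_b$ times the modified one. Under the true laws, the same event therefore has at least $(1-p_b)^N$ times that probability. Rule (R) selects $F_0$ with a fixed positive probability. Thus every run with $\mathcal K_q\supset\mathcal K$ is infinite with probability bounded away from zero. Independence of the runs completes the proof. ∎

### 4.1. A general convergence result

**Theorem 4.4.** *Assume (A1). Assume also either (A2)(ii) with rule (F), or (A2)(i) with rule (R). Then w.p. 1 the algorithm has a final run, which never ends. Its points satisfy*
$$\lim_{n\to\infty}d(\theta_n,\mathcal L)=0,$$
*and their limit set is a compact connected subset of $\mathcal L$. In particular, if the points of $\mathcal L$ are isolated, then $\theta_n$ converges to one of them.*

*Proof.* By Theorem 4.3, it is enough to consider a fixed run $q$ on the event that it never ends. By Corollary 3.3, its level tends to infinity. By Corollary 3.3 and Lemma 4.1, w.p. 1 and for every rational $\epsilon>0$, all but finitely many of its doors are $\epsilon$-accurate.

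Let $\theta\in\mathcal K_q$ be a limit point of $(\theta_n)$, and let $\delta,\epsilon>0$. Some $\epsilon$-accurate door has all its projected vertices in the ball $\{|u-\theta|<\delta\}$. Since $0$ is a convex combination of its labels, $0$ is within $\epsilon$ of the convex hull of the values of $h$ on this ball. Letting $\epsilon\to0$ shows that $\theta\in\mathcal L$.

Finally, consecutive doors belong to one cell, so $|\theta_{n+1}-\theta_n|\to0$. A bounded sequence with this property has a connected limit set. ∎

### 4.2. Asymptotic efficiency

We add an output stage, which has no effect on the pivoting. When a run first reaches a horizontal door of height $j>b$, let $\vartheta_j$ be the point of that door. Let $J_j$ be the matrix of the affine map that interpolates its labels. This matrix is invertible, because the labels are affinely independent.

Simulate $j^2$ further batches of length $8^j$ at $\vartheta_j$. Each such batch $B$ gives a *Newton value* $\vartheta_j-J_j^{-1}B$. Let $\bar\theta_k$ be the average of the first $k$ Newton values of the run, weighted by their batch lengths. The output $\hat\theta_k$ is the projection of $\bar\theta_k$ on the closed ball with centre $\vartheta_j$ and radius $2^{-j}$, where $j$ is the height at which the $k$th value was produced.

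Because of this projection, $d(\hat\theta_k,\mathcal L)\to0$ w.p. 1 under the assumptions of Theorem 4.4. For a finer result, consider the following conditions at a point $\theta^*\in\Theta$.

**(A3)**

- (i) $h(\theta)=J(\theta-\theta^*)+O(|\theta-\theta^*|^2)$ for an invertible matrix $J$.
- (ii) There are $p>2$ and $C$ such that, for all $\ell$ and all $\theta$ near $\theta^*$,
$$|\mathbb EB_\ell(\theta)-h(\theta)|\le C\ell^{-1},\qquad \mathbb E|B_\ell(\theta)-h(\theta)|^p\le C\ell^{-p/2}.$$
Moreover, $\ell\operatorname{Cov}B_\ell(\theta)\to\Gamma$ as $\theta\to\theta^*$ and $\ell\to\infty$.

The eigenvalues of $J$ may lie anywhere in $\mathbb C\setminus\{0\}$.

**Theorem 4.5.** *Assume (A3). Let $E$ be the event that the algorithm has a final run whose points converge to $\theta^*$, and suppose that $\mathbb P(E)>0$. Let $n_k$ be the total number of transitions simulated, in all runs and for all purposes, when the final run produces $\hat\theta_k$. Then, conditionally on $E$,*
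$$\sqrt{n_k}\,(\hat\theta_k-\theta^*)\ \Longrightarrow\ \mathcal N\big(0,\ J^{-1}\Gamma J^{-\top}\big).$$

The proof is in Appendix A. This is the covariance that (1.2) attains with the best matrix gain, or with averaging when the root is stable [12, 23].

## 5. Alternative and simpler conditions

### 5.1. Conditions on the mean field

The first condition below is the stability hypothesis of [1]. The second is that of [4].

**(LYA)** There is a $C^1$ function $w:\Theta\to[0,\infty)$ with compact sublevel sets such that $\langle\nabla w,h\rangle<0$ outside a compact subset of $\Theta$.

**(BM)** $\Theta=\mathbb R^d$, $h(r\theta)/r\to h_\infty(\theta)$ locally uniformly as $r\to\infty$, and every solution of $\dot\theta=h_\infty(\theta)$ tends to $0$.

**Proposition 5.1.** *Let $h$ be continuous. Below, $U$ denotes a bounded open set with $\overline U\subset\Theta$.*

1. *(A2)(i) holds if and only if $\deg(h,U)$ is defined and nonzero for some $U$.*
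2. *(A2)(ii) holds under the Leray-Schauder condition: for some $U\ni a$, one has $h(\theta)\ne s(\theta-a)$ for all $\theta\in\partial U$ and $s\ge0$.*
3. *(BM) implies (A2)(ii) for every $a$.*
4. *If $\Theta$ is convex, (LYA) implies (A2)(i). If $w$ is also convex, it implies (A2)(ii) for every $a$.*
5. *If $\mathcal L$ is compact, (A2)(i) holds if and only if there is an $\eta>0$ such that every continuous field $\tilde h$ with $\sup|\tilde h-h|\le\eta$ has a root.*

The proof is in Appendix B. By part 5, among continuous fields with a compact set of roots, Theorem 4.4 omits only those whose roots can all be removed by an arbitrarily small bias.

### 5.2. Conditions on the noise

The first condition requires only first moments.

**(REG)** For each $\theta$, $\pi_\theta$ is the only stationary law of $P_\theta$, and the chain started at $x_0$ returns there at a finite time $\tau$. The variables $\sum_{k=1}^{\tau}(1+|H(\theta,X_k)|)$ are uniformly integrable as $\theta$ ranges over any compact subset of $\Theta$.

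The second collects consequences of the drift conditions (DRI) of [1]; see Propositions 5.1 and B.4 there. We write $\|f\|_V=\sup|f|/V$.

**(GEO)** There are $V\ge1$ and $p\ge2$ with the following properties.

- $\|P_\theta^kf-\pi_\theta f\|_{V^p}\le C\rho^k\|f\|_{V^p}$, with $C$ and $\rho<1$ uniform on compact sets.
- The map $\theta\mapsto\pi_\theta$ is continuous for the norm dual to $\|\cdot\|_{V^p}$.
- The equation $g_\theta-P_\theta g_\theta=H(\theta,\cdot)-h(\theta)$ has a solution such that $\theta\mapsto g_\theta$ and $\theta\mapsto P_\theta g_\theta$ are continuous for $\|\cdot\|_V$.

**Proposition 5.2.** *Each of (REG) and (GEO) implies (A1). If (GEO) holds with $p>2$, then (A3)(ii) holds at every point of $\Theta$.*

*Proof.* Assume (REG). Let $\xi_i$ and $W_i$ be the sums of $H-h$ and of $|H-h|$ over the $i$th excursion from $x_0$. These pairs are i.i.d. and uniformly integrable on compact sets of parameters. By Kac's formula, $\mathbb E\xi_i=0$. Moreover,
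$$\ell\,|B_\ell-h|\le\max_{i\le\ell}|\xi_1+\dots+\xi_i|+\max_{i\le\ell}W_i .$$
Truncation gives $\mathbb E|\xi_1+\dots+\xi_\ell|=o(\ell)$ uniformly, so Doob's inequality controls the first maximum. The second is controlled by $\ell\,\mathbb P(W_1>\epsilon\ell)$, which tends to zero uniformly.

Assume (GEO). Then
$$\ell(B_\ell-h)=\sum_{k=1}^{\ell}\big(g_\theta(X_k)-P_\theta g_\theta(X_{k-1})\big)+P_\theta g_\theta(x_0)-P_\theta g_\theta(X_\ell).$$
The sum is a martingale. Its increments and the last two terms are bounded in $L^p$, uniformly on compact sets. This gives the bound on the bias, and Burkholder's inequality gives the bound on the $p$th moment. Hence (A1) holds.

The conditional covariance of the $k$th increment is a function of $X_{k-1}$ bounded by $CV^2$. By geometric ergodicity, $\ell\operatorname{Cov}B_\ell(\theta)$ converges locally uniformly to
$$\pi_\theta\big(g_\theta g_\theta^\top-P_\theta g_\theta\,(P_\theta g_\theta)^\top\big),$$
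which is continuous in $\theta$. ∎

**Corollary 5.3.** *Let $\Theta$ be convex and $h$ continuous. Assume (LYA), and either (REG) or (GEO). Then Algorithm 1 with rule (R) converges to the set of roots w.p. 1. If $w$ is convex, the same holds with rule (F) from every initial point.*

## 6. Variational inequalities and games

Let $\mathcal C\subset\mathbb R^d$ be compact and convex. Suppose that $P_u$ and $H(u,\cdot)$ are given for $u\in\mathcal C$, that their mean field $f$ is continuous, and that the weak law in (A1) holds uniformly on $\mathcal C$. We seek $u\in\mathcal C$ such that

$$\langle f(u),u'-u\rangle\le0\qquad\text{for all }u'\in\mathcal C. \tag{6.1}$$

For example, $\mathcal C$ may be a product of action sets, and $f$ may list the gradients of the players' payoffs in their own actions. If each payoff is concave in the player's own action, the solutions are the Nash equilibria.

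Stochastic methods for (6.1) usually assume monotonicity or a weakened form of it; see for instance [16]. A path-following method that needs no monotonicity, but uses exact first and second derivatives, is given in [7].

Let $\Pi$ be the projection on $\mathcal C$. For $\theta\in\mathbb R^d$, use the kernel $P_{\Pi\theta}$ and the function $H(\Pi\theta,x)+\Pi\theta-\theta$. The mean field is the normal map [24],
$$h(\theta)=f(\Pi\theta)+\Pi\theta-\theta .$$

*Condition (A1).* This is inherited from $\mathcal C$.

*Condition (A2)(ii).* The function $h(\theta)+\theta$ is bounded. So we can take $\psi(\theta)=a-\theta$ and a large ball for $U$.

If $h(\theta)=0$, then $f(\Pi\theta)=\theta-\Pi\theta$ is normal to $\mathcal C$ at $\Pi\theta$, which is (6.1). By Theorem 4.4, under rule (F) and from every initial point, $\Pi\theta_n$ converges w.p. 1 to the solution set of (6.1). No monotonicity of $f$ is required.

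## 7. On-policy temporal difference learning

Consider a finite Markov decision process with state-action pairs $z$, rewards $r(z)$ and discount factor $\alpha\in[0,1)$. Assume that it is irreducible under the uniform policy. Let the features $\varphi(z)$ span $\mathbb R^d$. To each $\theta\in\mathbb R^d$, attach measurably a policy that gives every action probability at least $\eta>0$ in every state.

The SARSA algorithm is (1.2) with $X_k=(z_k,z_{k+1})$ and
$$H(\theta,(z,z'))=\big(r(z)+\alpha\langle\varphi(z'),\theta\rangle-\langle\varphi(z),\theta\rangle\big)\varphi(z).$$
Roots of the mean field exist for softmax policies [8]. The recursion is known to converge when the policy has a small Lipschitz constant in $\theta$ [18]. For larger constants, convergence to a bounded region is studied in [28].

*Condition (A1).* On the set of possible transitions, every $P_\theta$ dominates a fixed multiple of one irreducible kernel. Hitting times therefore have uniformly geometric tails, and (REG) holds. It also follows that $\pi_\theta$ is bounded below, uniformly in $\theta$.

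*Condition (A2)(ii).* Under $\pi_\theta$, the pairs $z$ and $z'$ have the same law. The Cauchy-Schwarz inequality gives, for some $c_0>0$,
$$\langle\theta,h(\theta)\rangle\le C|\theta|-(1-\alpha)\,\mathbb E_{\pi_\theta}\langle\varphi(z),\theta\rangle^2\le C|\theta|-c_0|\theta|^2 .$$
Since $|h(\theta)|\le C(1+|\theta|)$, we can again take $\psi(\theta)=a-\theta$ and a large ball.

Thus Algorithm 1 with rule (F) converges w.p. 1 to the set of SARSA fixed points whenever the policy depends continuously on $\theta$, however steeply. For discontinuous policies, such as $\epsilon$-greedy ones, it converges to the set $\mathcal L$ of generalized fixed points. Waiting for $x_0$ replaces the resets, so one uninterrupted trajectory is enough.

## Appendix A. Proof of Theorem 4.5

There are countably many choices for the index of the final run and for its initial facet. We may therefore fix both, and restrict $E$ accordingly. Let $\mathcal N_0$ be a compact neighbourhood of $\theta^*$ on which the bounds in (A3) hold, and put $\delta_j=2^{-7j/5}$.

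*Step 1: position and slope.* For $\theta\in\mathcal N_0$, Chebyshev's inequality gives
$$\mathbb P\big(|B_{8^j}(\theta)-h(\theta)|>\delta_j\big)\le C2^{-j/5}.$$
By Lemma 4.1, the doors over $\mathcal N_0$ that have a label error larger than $\sqrt d\,\delta_j$, where $j$ is their level, have finite total $m$-measure. By Corollary 3.3, they are visited finitely often.

On $E$, every sufficiently late door $F_n$, of level $j$, therefore has labels
$$y_v=J(\theta_v-\theta^*)+O\big(\delta_j+|\theta_n-\theta^*|^2\big),$$
with a deterministic constant. Multiply by $\lambda_v$ and sum over $v$. Since $J$ is invertible and $\theta_n\to\theta^*$, we obtain

$$|\theta_n-\theta^*|\le C\delta_j,\qquad y_v=J(\theta_v-\theta^*)+O(\delta_j). \tag{A.1}$$

After scaling by $2^j$, the horizontal facets of height $j$ are translates of finitely many fixed simplices. Hence, for large $j$,

$$|\vartheta_j-\theta^*|\le C\delta_j,\qquad |J_j-J|\le C2^j\delta_j=C2^{-2j/5}. \tag{A.2}$$

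*Step 2: cost of the pivoting.* Let $\ell_i$ be the batch length of the $i$th Newton value, and put $L_k=\ell_1+\dots+\ell_k$. If the $k$th value is produced at height $j\ge b+2$, then

$$L_k\ge(j-1)^2\,8^{j-1}. \tag{A.3}$$

By (A.1), late doors of level $i$ lie over a ball of radius $C2^{-i}$ around $\theta^*$. The number of facets of level $i$ over this ball is bounded in $i$. By Corollary 3.3, so is the expected number $\mathbb EM_i$ of visits to them.

A visit to a door of level $i$ leads to at most one measurement, which costs at most $(2i+3)8^{i+1}$ transitions. The earlier runs and the finitely many early doors have a finite total cost. On $E$, it follows that
$$n_k-L_k\le O(1)+\sum_{i<j}M_i(2i+3)8^{i+1}=O_{\mathbb P}(j8^j).$$
By (A.3), $n_k/L_k\to1$ in probability on $E$.

*Step 3: the Newton values.* Condition on the whole pivoting path, taken in $E$. The Newton values $N_i$ are then independent. Any finite number of them has a negligible effect on $\sqrt{L_k}(\bar\theta_k-\theta^*)$.

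For a value produced at a large height $j$, (A3) and (A.2) give
$$\mathbb EN_i-\theta^*=J_j^{-1}(J_j-J)(\vartheta_j-\theta^*)+O(\delta_j^2+8^{-j})=O(2^{-9j/5}).$$
The sum of $\ell_i|\mathbb EN_i-\theta^*|$ over these values, up to height $j$, is $O(j^22^{6j/5})$. By (A.3), this is $o(\sqrt{L_k})$.

Put $\Sigma=J^{-1}\Gamma J^{-\top}$. By (A3)(ii) and (A.2),
$$\operatorname{Cov}(\ell_iN_i)=\ell_i(\Sigma+o(1)),\qquad \mathbb E\big|\ell_i(N_i-\mathbb EN_i)\big|^p\le C\ell_i^{p/2}.$$
By (A.3),
$$L_k^{-p/2}\sum_{i\le k}\ell_i^{p/2}\le(\ell_k/L_k)^{p/2-1}\to0 .$$
Lyapunov's central limit theorem gives $\sqrt{L_k}(\bar\theta_k-\theta^*)\Rightarrow\mathcal N(0,\Sigma)$ for almost every path in $E$, and hence conditionally on $E$.

Finally,
$$|\bar\theta_k-\vartheta_j|\le O_{\mathbb P}(L_k^{-1/2})+C\delta_j=o_{\mathbb P}(2^{-j}).$$
So $\hat\theta_k=\bar\theta_k$ with conditional probability tending to one. Step 2 and Slutsky's lemma complete the proof. ∎

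## Appendix B. Proofs of the geometric results

*Proof of Lemma 3.1.* Given a door, let $u_1,\dots,u_d$ be the vectors parallel to it that the linear part of the interpolation of its labels sends to the standard basis of $\mathbb R^d$. Declare that the door points to the side of the vectors $\tau$ with $\det(u_1,\dots,u_d,\tau)>0$. This depends only on the door. In particular, a horizontal door points upwards exactly when its interpolation matrix has positive determinant.

Let $S$ be a labelled cell with at least one door $F$, and let $A:\mathbb R^{d+1}\to\mathbb R^d$ be the affine map that interpolates its labels. It has rank $d$. Take $s>0$ so small that two conditions hold:

- $c(s)$ lies in the affine hull of no $d$ labels;
- $c(s)$ lies in the convex hull of the labels of a facet of $S$ exactly when that facet is a door.

This is possible because a nonzero polynomial has constant sign to the right of $0$.

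The line $A^{-1}(c(s))$ misses all faces of $S$ of dimension less than $d$, and it crosses $F$ transversally. It therefore passes through the interior of $S$ and meets exactly two facets. These are the doors.

Let $\tau$ be a direction vector of the line. The vectors $u_i$ of the two doors differ by multiples of $\tau$, so $\det(u_1,\dots,u_d,\tau)$ is the same for both. Choose the sign of $\tau$ to make it positive. Both doors then point along $\tau$, so one points into $S$ and the other points out. ∎

*Proof of Proposition 5.1.*

1. If $\langle\psi,h\rangle>0$ on $\partial U$, the linear homotopy shows that $\deg(\psi,U)=\deg(h,U)$. For the converse, take $\psi=h$.

2. Near $\partial U$, take $\psi(\theta)=h(\theta)/|h(\theta)|+(a-\theta)/|a-\theta|$, and extend it continuously. The two unit vectors are never opposite on $\partial U$, so $\psi$ has a positive scalar product with each.

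3. Suppose that the Leray-Schauder condition fails for all large balls. Then $h(\theta_k)=s_k(\theta_k-a)$ with $s_k\ge0$ and $|\theta_k|\to\infty$. Divide by $|\theta_k|$ and pass to a subsequence. This gives $h_\infty(u)=su$ with $|u|=1$ and $s\ge0$. By homogeneity, $e^{st}u$ solves $\dot\theta=h_\infty(\theta)$, which contradicts (BM).

4. If $w$ is convex, take $\psi=-\nabla w$ and $U=\{w<M\}$ with $M$ large. On $\partial U$,
$$\langle\psi(\theta),a-\theta\rangle\ge w(\theta)-w(a)>0 .$$
In general we may assume that $w$ is smooth, by approximation in the strong $C^1$ topology. For large $M$, the proper function $w$ has no critical point in $\{w\ge M\}$. Hence $W=\{w\le M\}$ is a compact manifold with boundary, and the gradient flow shows that it is a deformation retract of $\Theta$. Its Euler characteristic is therefore $1$. By the Poincaré-Hopf theorem [19], a field that points outwards along $\partial W$ has degree equal to this characteristic. Applying this to $-h$ gives $\deg(h,\operatorname{int}W)=(-1)^d$.

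5. A nonzero degree persists under small perturbations, which proves one implication. For the other, suppose that all the degrees in part 1 vanish, and fix $\eta>0$. Let $O$ be a relatively compact open neighbourhood of $\mathcal L$ in $\Theta$ on which $|h|<\eta/2$. Only finitely many components $U_i$ of $O$ meet $\mathcal L$, and $h$ has no root on their boundaries.

   Hopf's extension theorem [17] states that a continuous map of degree zero on a bounded connected open set agrees on the boundary with a continuous map that has no zero. Apply it on each $U_i$, and project the new values radially onto the closed ball of radius $\eta/2$. This leaves the boundary values unchanged. The resulting field is continuous, lies within $\eta$ of $h$, and has no root. ∎
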